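\documentclass[10pt]{llncs}
\usepackage{enumerate,amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\TAUT}{\mathrm{TAUT}}
\newcommand{\rf}{\mathrm{ref}}

\begin{document}

\title{Two integer exponents for the complexity of QCSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\alg$ be any algebra on a finite domain $A$ with $|A|\geq 2$. We attach to it two integers $1\leq\delta\leq\gamma\leq|A|$. Up to polynomial factors, $\gamma^n$ is both the number of generators that $\alg^n$ needs and the least size of a set of plays refuting every false instance of $\QCSP(\Inv(\alg))$ with $n$ universal variables. If the plays may depend on the instance, the worst-case size is $\delta^n$, up to factors polynomial in the total number of variables. With relations encoded in DNF, $\QCSP(\Inv(\alg))$ is solvable in nondeterministic time $\gamma^n$ times a polynomial, and for $\gamma\geq2$ it expresses $\gamma$-valued DNF tautology with only constantly many extra variables. The Revised Chen Conjecture and Zhuk's PGP/EGP gap distinguish $\gamma=1$ from $\gamma\geq 2$, while the $\Pi_2^{\mathrm P}$ upper bound in Zhuk's $\Pi_2^{\mathrm P}$ versus Pspace dichotomy is the case $\delta=1$.
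\end{abstract}

\section{Introduction}

This paper gives a quantitative form of the Revised Chen Conjecture, in which the alternative between polynomial and exponential behaviour is replaced by the exact base of the exponential. The proof of the main theorem uses one substantial outside result, a theorem of Barto and Bul\'in \cite{BB} on absorption, which we state in Section~\ref{sec:helly}.

Chen \cite{Meditations} proposed that the complexity of a QCSP is decided by the polynomially generated powers property (PGP).
\begin{conjecture}[Chen Conjecture]
For a finite structure $\mathcal B$ with every element named by a constant, $\QCSP(\mathcal B)$ belongs to NP when $\Pol(\mathcal B)$ has PGP, and is Pspace-complete when it does not.
\end{conjecture}
Zhuk \cite{ZhukGap} showed that a finite algebra without PGP has exponentially generated powers (EGP): its $n$th power needs $\Omega(2^{n/2})$ generators. Building on this, Martin \cite{Martin} proved the \emph{Revised Chen Conjecture}: for idempotent $\alg$, with relations encoded in DNF, $\QCSP(\Inv(\alg))$ is in NP under PGP and co-NP-hard under EGP. The journal version is \cite{CMMZ}. The original conjecture was refuted by Zhuk and Martin \cite{Monsters}, unless $\mathrm{P}=\mathrm{Pspace}$.

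Zhuk later removed idempotence from the NP membership \cite{ZhukPGP}, and proved that every finite-domain QCSP is in $\Pi_2^{\mathrm P}$ or Pspace-complete \cite{ZhukPi2}. The latter paper asks how many plays the universal player needs to expose a false sentence, when the plays may depend on the sentence (Question~1) and when they may not (Question~2). Polynomially many suffice for the first unless the QCSP is Pspace-hard \cite{ZhukPi2}, and for the second exactly under PGP \cite{ZhukGap,ZhukPGP}.

We answer both questions, up to polynomial factors, for every finite algebra. Write $f_\alg(n)$ for the least size of a generating set of $\alg^n$. Write $\rf(\phi)$ for the least number of plays that refute a false sentence $\phi$, and $u_\alg(n)$ for the least size of one set of plays that refutes all false sentences over $\Inv(\alg)$ with $n$ universal variables. Let $\TAUT_s$ be the tautology problem for DNFs whose variables take $s$ values. Precise definitions follow in Section~\ref{sec:prelim}.

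\begin{theorem}\label{thm:all}
Let $\alg$ be an algebra, not necessarily idempotent, on a finite domain $A$ with $|A|\geq 2$. There are integers $1\leq\delta\leq\gamma\leq|A|$ and constants $c,\varepsilon>0$ for which the following hold.
\begin{enumerate}[(i)]
\item For all $n\geq1$, both $f_\alg(n)$ and $u_\alg(n)$ lie between $\varepsilon\gamma^n$ and $(2n)^c\gamma^n$.
\item With relations encoded in DNF, an instance $\phi$ of $\QCSP(\Inv(\alg))$ with $n$ universal variables can be decided in nondeterministic time $\gamma^n|\phi|^{O(1)}$. If $\gamma\geq2$, there is a polynomial-time reduction from $\TAUT_\gamma$ to $\QCSP(\Inv(\alg))$ that maps $n$-variable inputs to universal sentences in $n+O(1)$ variables.
\item Every false instance $\phi$ with $N$ variables, $n$ of them universal, has $\rf(\phi)\leq(2N)^c\delta^n$. Conversely, over a fixed finite subset of $\Inv(\alg)$ there are false instances $\phi_n$ with $O(n)$ variables, $n+O(1)$ of them universal, such that $\rf(\phi_n)\geq\delta^n$.
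\end{enumerate}
\end{theorem}

By (i), PGP means $\gamma=1$. Since $\TAUT_s$ is co-NP-complete for $s\geq2$, part (ii) contains the Revised Chen Conjecture. Part (iii) puts $\QCSP(\Inv(\alg))$ in $\Pi_2$-time $\delta^n|\phi|^{O(1)}$. For $\delta=1$ this gives a new and short proof of the upper bound of \cite{ZhukPi2}, although with a polynomial of higher degree.

For idempotent algebras we also read $\gamma$ and $\delta$ directly from the operations, and we show that all pairs $1\leq\delta\leq\gamma$ occur.

\section{Preliminaries}\label{sec:prelim}

Put $[n]=\{1,\ldots,n\}$. We take $A=[q]$ with $q\geq2$ and write $\iota$ for the tuple $(1,\ldots,q)$. Operations have positive arity. If $t$ is a tuple, $t[j/x]$ is $t$ with its $j$th entry replaced by $x$. Subscripts on a relation fix its leading arguments, as in $R_z=\{y:(z,y)\in R\}$. All implicit constants depend on $\alg$ only.

The set $\Inv(\alg)$ consists of the subuniverses of finite powers of $\alg$. It contains equality and is closed under primitive positive (pp) definitions, that is, those using $\exists$ and $\wedge$. A \emph{pH-formula} may use $\forall$ as well, and $\QCSP(\Inv(\alg))$ asks whether a prenex pH-sentence over $\Inv(\alg)$ is true. A relation is \emph{definable} if a pH-formula over $\Inv(\alg)$ defines it. When $\alg$ is idempotent, singletons and definable relations are invariant.

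As in \cite{Martin}, input relations are written in DNF over equality and constants. A \emph{box} is a product $B_1\times\cdots\times B_n$ of subsets of the domain. It is a conjunction of literals $x_i\neq a$, so a list of boxes is a DNF. The problem $\TAUT_s$ asks whether a given list of boxes covers $[s]^n$. Our reduction outputs lists of boxes, and our algorithms only need to test membership of a tuple in a relation.

Consider a pH-formula
\begin{equation}\label{eq:form}
\theta=\exists y_0\,\forall x_1\exists y_1\cdots\forall x_n\exists y_n\ \Phi,
\end{equation}
where each $x_i$ is one variable and each $y_i$ is a possibly empty tuple, and fix values for its free variables. An \emph{adversary} is a set $S\subseteq A^n$ of \emph{plays}. We say $\theta$ is \emph{won against} $S$ if there are functions $y_i(x_1,\ldots,x_i)$ that satisfy $\Phi$ for all $(x_1,\ldots,x_n)\in S$. Otherwise $S$ \emph{refutes} $\theta$.

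For nonempty $S$, the \emph{expansion} $\theta^S(\xi)$ is the following pp-formula (compare \cite{ZhukPGP}). Each prefix $\nu$ of a play in $S$, of length $i$, has its own existentially quantified copy of $y_i$ and, if $i\geq1$, its own free copy $\xi_\nu$ of $x_i$. Each play contributes a copy of $\Phi$ on the variables of its prefixes. Under an assignment to $\xi$, the values along the prefixes of a play spell a word, which we call a \emph{branch}.
\begin{enumerate}[(E1)]
\item If $\theta$ is won against the set of branches of $\xi$, then $\theta^S(\xi)$ holds.
\item If $\forall\xi\,\theta^S(\xi)$ holds, then $\theta$ is won against $S$.
\end{enumerate}
For (E1), follow the winning functions along the branches. For (E2), let $\xi_\nu$ be the last letter of $\nu$.

We now define the first exponent. Let $\Sigma(n,r,k)$ be the set of words in $A^n$ that can be cut into at most $k$ consecutive pieces, each using at most $r$ letters. This property survives deletion of letters, and
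\begin{equation}\label{eq:count}
|\Sigma(n,r,k)|\leq(n+1)^k\,2^{qk}\,r^n.
\end{equation}
\begin{definition}
$\gamma$ is the least $r\geq1$ for which there is a $k$ such that $\Sigma(n,r,k)$ generates $\alg^n$ for all $n$.
\end{definition}
Clearly $\gamma\leq q$. The case $\gamma=1$ is switchability in the sense of \cite{ZhukGap}.

For the second exponent, let $T\subseteq W$ be definable relations. Write $T\preceq_rW$ if there is a definable $Q(x,y)$, with $x$ and $y$ tuples, such that $T(y)$ is equivalent to $\forall x\,Q(x,y)$, and $W(y)$ implies $Q(x,y)$ whenever $x$ has at most $r$ distinct entries. Any definable $Q$ gives such a pair, with $W$ saying that $Q$ holds for all $x$ with at most $r$ distinct entries. Indeed, if $x$ has length $m$, this $W$ is defined by $\forall t_1\cdots\forall t_r\bigwedge_{h:[m]\to[r]}Q(t\circ h,y)$. Note also that $T\preceq_rT$.

\begin{definition}
An \emph{$r$-barrier} is a triple of definable relations $\Delta,T,W\subseteq A^k\times A^l\times A^l$, where $k\geq0$ and $l\geq 1$, such that $T\preceq_rW$ and:
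\begin{enumerate}[(B1)]
\item $\Delta_z\neq\emptyset$ for every $z\in A^k$;
\item if $(p,p')\in\Delta_z$, then $(p,p),(p',p')\in T_z$ and $(p,p'),(p',p)\in W_z$;
\item for some $z$, no $(p,p')\in\Delta_z$ has a directed walk from $p$ to $p'$ in $T_z$.
\end{enumerate}
$\delta$ is the least $r\geq1$ for which there is no $r$-barrier.
\end{definition}
Barriers are modelled on Zhuk's mighty tuples \cite{ZhukPi2}, which correspond to $r=1$. An $(r+1)$-barrier is an $r$-barrier. There is no $q$-barrier, since $T\preceq_qW$ forces $T=W$. Thus $\delta$ is well defined.

\section{Results}

We begin with the upper bounds involving $\gamma$. The argument is Chen's reactive composition \cite{ChenPGP}, combined with the device from \cite{LICS2015} of listing the whole domain once for each universal variable.

\begin{theorem}\label{thm:gamma-up}
Both $f_\alg(n)$ and $u_\alg(n)$ are at most $(2n)^{O(1)}\gamma^n$. An instance $\phi$ of $\QCSP(\Inv(\alg))$ with $n$ universal variables can be decided in nondeterministic time $\gamma^n|\phi|^{O(1)}$.
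\end{theorem}
\begin{proof}
Take $k$ from the definition of $\gamma$ and let $S=\Sigma(n,\gamma,k)$. The bound on $f_\alg$ follows from (\ref{eq:count}). We claim that a sentence won against $S$ is true.

The word $\iota\iota\cdots\iota$ of length $qn$ equals $f(w^1,\ldots,w^m)$ for some term operation $f$ and $w^j\in\Sigma(qn,\gamma,k)$. Let $w^j(i,a)$ be the letter of $w^j$ in position $(i-1)q+a$, so that $f(w^1(i,a),\ldots,w^m(i,a))=a$. Run $m$ copies of a strategy that wins against $S$. When $x_i$ is played as $a$, give $w^j(i,a)$ to copy $j$, and answer with $f$ applied to the $m$ answers. Copy $j$ sees a subsequence of $w^j$, which lies in $S$, so it satisfies all atoms. Since $f$ preserves the atoms, the claim follows.

This bounds $u_\alg$. The algorithm guesses the existential values for all prefixes of plays in $S$ and checks the atoms. \qed
\end{proof}

For the lower bounds we need invariant relations that tell $\gamma$ values apart. The next lemma extends Zhuk's argument with a tuple having the fewest switches \cite[Lemmas 5 and 6]{ZhukGap}.

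\begin{lemma}\label{lem:blocks}
Let $s=\gamma\geq2$. There is an $\alpha\in A^s$ such that, for each $m\geq1$, some invariant $R_m\subseteq A^q\times(A^s)^m$ omits $(\iota,\alpha,\ldots,\alpha)$ and contains every $(z,t^1,\ldots,t^m)$ in which some $t^j$ has a repeated entry.
\end{lemma}
\begin{proof}
Fix $m$ and put $M=2^qm$. By the minimality of $\gamma$, for some $n$ the set $\Sigma(n,s-1,2M)$ generates a proper subuniverse $R$ of $\alg^n$. Let $k$ be least such that some $w\in\Sigma(n,s-1,k)$ lies outside $R$. Then $k>2M$. Cut $w$ into pieces $w_1\cdots w_k$ with at most $s-1$ letters each. For $j\in[M]$ let $I_j$ be the set of positions of $w_{2j-1}w_{2j}$, and let $I_0$ hold the remaining positions.

A \emph{variant} of $w$ is obtained by applying, for each $j$, some map $A\to A$ to the letters in $I_j$. A variant with fewer than $s$ letters on some $I_j$, $j\geq1$, lies in $\Sigma(n,s-1,k-1)\subseteq R$. Among the variants outside $R$, choose $v$ to minimise the sum over $j\in[M]$ of the number of letters used on $I_j$. At least $m$ of the sets $I_1,\ldots,I_M$ carry the same set of letters in $v$. Call them $J_1,\ldots,J_m$, and pick distinct letters $\alpha_1,\ldots,\alpha_s$ from that set.

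Define $R_m$ from $R$ by placing the variable $t^j_i$ at the positions of $J_j$ where $v$ has $\alpha_i$, and the variable $z_a$ at every other position where $v$ has $a$. The tuple $(\iota,\alpha,\ldots,\alpha)$ yields $v\notin R$. Any assignment yields a variant that uses no more letters than $v$ on each $I_j$. If some $t^j$ has a repeated entry, this variant uses strictly fewer letters on $J_j$, so it lies in $R$.

Finally, one $\alpha$ serves for infinitely many $m$. It then serves for all $m$, because $R_{m-1}$ can be obtained from $R_m$ by identifying $t^m$ with $t^{m-1}$. \qed
\end{proof}

A \emph{colouring} of a finite set $I$ is a surjection $\chi:I\to[s]$. A tuple $x\in A^I$ \emph{clashes} with $\chi$ if $x_i=x_{i'}$ for some $i,i'$ of different colours.

\begin{lemma}\label{lem:G}
Let $s=\gamma\geq2$. There are invariant relations $G_\chi\subseteq A^q\times A^I$, one for each colouring $\chi:I\to[s]$, such that:
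\begin{enumerate}[(a)]
\item $(z,x)\in G_\chi$ whenever $x$ clashes with $\chi$;
\item $(\iota,\alpha\circ\chi)\notin G_\chi$;
\item whether $(z,x)\in G_\chi$ depends only on $z$ and the set $\{(x_i,\chi(i)):i\in I\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K_\chi$ be the subuniverse generated by all $(z,x)$ with $x$ clashing with $\chi$. List the $m$ tuples $(i_1,\ldots,i_s)$ with $\chi(i_j)=j$ for all $j$, and substitute the corresponding tuples $(x_{i_1},\ldots,x_{i_s})$ for $t^1,\ldots,t^m$ in $R_m$. The resulting invariant relation contains the generators of $K_\chi$ and omits $(\iota,\alpha\circ\chi)$. Hence $K_\chi$ omits this tuple too.

If $\pi:I'\to I$ is surjective, then $(z,x)\mapsto(z,x\circ\pi)$ is a homomorphism that sends generators to generators. Thus
\begin{equation}\label{eq:dup}
(z,x)\in K_\chi\quad\text{implies}\quad(z,x\circ\pi)\in K_{\chi\circ\pi}.
\end{equation}
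Let $x^{(k)}$ and $\chi^{(k)}$ denote $k$-fold repetitions, indexed by $I\times[k]$, and put
\[ G_\chi=\bigcup_{k\geq1}\{(z,x):(z,x^{(k)})\in K_{\chi^{(k)}}\}. \]
By (\ref{eq:dup}) this is the union of an increasing chain of subuniverses, so it is invariant. Properties (a) and (b) are inherited from the $K_{\chi^{(k)}}$. Suppose $(x,\chi)$ and $(x',\chi')$, indexed by $I$ and $I'$, give the same set of pairs. For each $k$ and all large $k'$ there is a surjection $I'\times[k']\to I\times[k]$ respecting values and colours. So (c) follows from (\ref{eq:dup}). \qed
\end{proof}

For a colouring $\lambda$ of a set $X\subseteq A$, call $(z,\lambda)$ \emph{critical} if $(z,(a)_{a\in X})\notin G_\lambda$. By (a) and (c), if $X$ is the set of entries of $x$, then
\begin{equation}\label{eq:crit}
(z,x)\notin G_\chi\iff\chi=\lambda\circ x\text{ for some }\lambda:X\to[s]\text{ with }(z,\lambda)\text{ critical}.
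\end{equation}

\begin{theorem}\label{thm:gamma-low}
Both $f_\alg(n)$ and $u_\alg(n)$ are $\Omega(\gamma^n)$. If $\gamma\geq2$, then $\TAUT_\gamma$ reduces in polynomial time to $\QCSP(\Inv(\alg))$, with $n$-variable inputs mapped to universal sentences in $n+\gamma+q$ variables.
\end{theorem}
\begin{proof}
Both functions are at least $1$, so assume $s=\gamma\geq2$. For $n\geq s$ there are at least $s^{n-s}$ colourings $\chi$ of $[n]$, and each $G_\chi$ is a proper subuniverse of $\alg^{q+n}$. A generating set must contain a tuple outside each $G_\chi$. So must an adversary that refutes all the sentences $\forall z\forall x\,G_\chi(z,x)$. By (\ref{eq:crit}), one tuple lies outside at most $s^q$ of these relations. Hence $f_\alg(q+n)$ and $u_\alg(q+n)$ are at least $s^{n-s-q}$.

Now take a list of boxes with union $U\subseteq[s]^n$. Let $R$ be the intersection of the $G_\chi$ over all colourings $\chi$ of $[n+s]$ with $(\chi(1),\ldots,\chi(n))\notin U$, an empty intersection being the full relation. Then $R$ is invariant. Every word in $[s]^n$ extends to a colouring of $[n+s]$, so $\forall z\forall x\,R(z,x)$ is true exactly when $U=[s]^n$.

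It remains to write $R$ in DNF. The critical pairs form a finite table that depends only on $\alg$. Fix $z\in A^q$ and a nonempty $X\subseteq A$. By (\ref{eq:crit}), a tuple $x$ whose set of entries is $X$ satisfies $R(z,x)$ exactly when
\[ (\lambda(x_1),\ldots,\lambda(x_n))\in U\quad\text{for all }\lambda:X\to[s]\text{ with }(z,\lambda)\text{ critical}. \]
The tuples with set of entries $X$ form a union of at most $(n+s)^q$ boxes. Each of the at most $s^q$ displayed conditions is a union of boxes, one for each input box. An intersection of boxes is a box, so distributing gives polynomially many boxes in polynomial time. Finally take the union over the constantly many choices of $z$ and $X$. \qed
\end{proof}

We turn to adversaries that depend on the sentence. The upper bound rests on the following lemma, whose proof is deferred to Section~\ref{sec:helly}. Its point is that $\kappa$ does not depend on the number of constraints.

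\begin{lemma}\label{lem:helly}
Suppose there is no $r$-barrier. Let $N\geq1$ and $\kappa=(2N+2)^{c_0}$, where $c_0=9^{q^{q^q}}$. Let $T_j\preceq_rW_j$ for $j\in[M]$, and suppose that $\forall z\,\exists y\,\bigwedge_{j}T_j(z,y^j)$ is false, where $z=(z_1,\ldots,z_q)$ and each $y^j$ is a tuple of at most $N$ variables from $y$. Then there is a $J\subseteq[M]$ with $|J|\leq\kappa$ such that
\[ \forall z\,\exists y\ \bigwedge_{j\in J}T_j(z,y^j)\wedge\bigwedge_{j\notin J}W_j(z,y^j) \]
is false.
\end{lemma}

\begin{theorem}\label{thm:delta-up}
Every false instance $\phi$ of $\QCSP(\Inv(\alg))$ with $N$ variables, $n$ of them universal, has $\rf(\phi)\leq(1+nq\kappa)2^q\delta^n$, with $\kappa$ as in Lemma~\ref{lem:helly}.
\end{theorem}
\begin{proof}
Write $\phi$ as in (\ref{eq:form}). Let $\theta_i$ be its suffix $\forall x_{i+1}\exists y_{i+1}\cdots\Phi$, and let $T_i(x_1,\ldots,x_i,y_0,\ldots,y_i)$ be the relation that $\theta_i$ defines. Let $W_i$ say that the expansion of $\theta_i$ along $A^{n-i}$ holds for all $\xi$ with at most $\delta$ distinct entries. By (E1) and (E2) we have $T_i\preceq_\delta W_i$, and $T_n=W_n$. By (E1), $W_i$ holds whenever $\theta_i$ is won against $\Sigma(n-i,\delta,1)$.

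Consider rooted trees whose non-root nodes carry labels from $A$, and whose leaves are each marked \emph{open} or \emph{closed}. Siblings may have equal labels. Such a tree gives a system of constraints, as follows. Each node at depth $i$ has its own copy of $y_i$. A leaf at depth $i$ imposes $T_i$ if it is open, and $W_i$ if it is closed, on the labels and the copies along its path from the root.

For $i=0,\ldots,n$ we build a tree with an unsatisfiable system, at most $1+iq\kappa$ leaves, and at most $\kappa$ open leaves, all at depth $i$. For $i=0$, a single open node will do, as $\phi$ is false.

Given the tree for $i<n$, attach to each open leaf $q$ open children labelled $1,\ldots,q$. The system stays unsatisfiable, because $T_i$ is $\forall x_{i+1}\exists y_{i+1}T_{i+1}$. Replace every label $a$ by the variable $z_a$. The resulting system has no solution at $z=\iota$. Apply Lemma~\ref{lem:helly}, using $T_{i+1}\preceq_\delta W_{i+1}$ at open leaves and $W_j\preceq_\delta W_j$ at closed ones; identifying variables and adding dummy ones does not affect $\preceq_\delta$. We obtain a value of $z$ at which the system is still unsatisfiable after all but at most $\kappa$ open leaves are closed. Close those leaves and replace each label $a$ by the value $z_a$. This is the tree for $i+1$.

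In the last tree every leaf may be regarded as closed, as $T_n=W_n$. Let $S$ consist of the words $vw$, where $v$ is the word of labels leading to a leaf and $w\in\Sigma(n-|v|,\delta,1)$. Then $|S|\leq(1+nq\kappa)2^q\delta^n$. If $\phi$ were won against $S$, evaluating the winning functions at the label word of each node would satisfy every leaf constraint. So $S$ refutes $\phi$. \qed
\end{proof}

In the matching lower bound, the existential player steers her opponent by choosing where to break a chain of conditional equivalences. This idea comes from the Pspace-hardness proof in \cite{ZhukPi2}, and we arrange it in the recursive pattern of \cite{SM}. The difficulty is that one universal value might switch on several links of the chain. We overcome it by using the absence of a $\delta$-barrier.

\begin{theorem}\label{thm:delta-low}
Over a fixed finite subset of $\Inv(\alg)$ there are false sentences $\phi_n$ with $O(n)$ variables and atoms, and $n+O(1)$ universal variables, such that $\rf(\phi_n)\geq\delta^n$.
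\end{theorem}
\begin{proof}
For $\delta=1$, pad $\exists y\forall x\,(x=y)$ with dummy variables. So let $s=\delta\geq2$ and take an $(s-1)$-barrier $(\Delta,T,W)$, with $Q(x,z,y,y')$ witnessing $T\preceq_{s-1}W$. Here $y$ and $y'$ range over $A^l$. Put $D_z=\{y:(y,y)\in T_z\}$.

We first extract a family of equivalence relations. Replacing $Q$ by a conjunction of copies on disjoint tuples $x$, one copy for each value of $x$, we may assume $Q_{x^*}=T$ for some $x^*$. Let $E_{z,x}$ be the $q^l$-fold composition of
\[ \{(y,y')\in D_z^2: Q(x,z,y,y')\wedge Q(x,z,y',y)\}. \]
Then $E$ is definable and each $E_{z,x}$ is an equivalence relation on $D_z$. It contains $\Delta_z$ if $x$ has fewer than $s$ distinct entries. For $z$ as in (B3), $E_{z,x^*}$ is disjoint from $\Delta_z$.

For $t\in A^s$ put $P_{z,t}=\bigcap_hE_{z,t\circ h}$, where $h$ ranges over all maps from the positions of $x$ to $[s]$. This is again a definable family of equivalence relations on $D_z$, and:
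\begin{enumerate}[(P1)]
\item if $t$ has a repeated entry, then $\Delta_z\subseteq P_{z,t}$;
\item for some $z$, each pair in $\Delta_z$ lies outside some $P_{z,t}$.
\end{enumerate}
The first is clear. If the second failed, then $T'=\forall x\,E$ and $W'=\forall t\,P$ would give an $s$-barrier $(\Delta\cap W',T',W')$.

We now define the sentences. Let $\psi_0(y,y')$ be $P_{z,t}(y,y')$. Let $\psi_{i+1}(w_0,w_s)$ be
\[ \exists w_1\cdots w_{s-1}\,\forall x\,\exists u\,u'\ \Big(\psi_i(u,u')\wedge\bigwedge_{j=1}^s\big(P_{z,t[j/x]}(w_{j-1},u)\wedge P_{z,t[j/x]}(w_j,u')\big)\Big), \]
where $x$ is now a single variable. With $L=q^l$, put
\begin{align*}
\theta(z,y,y')&=\forall t\,\exists v\ \big(P_{z,t}(y,v)\wedge\psi_n(v,y')\big),\\
\phi_n&=\forall z\,\exists p_0\cdots p_L\ \Big(\Delta(z,p_0,p_L)\wedge\bigwedge_{i=1}^L\theta(z,p_{i-1},p_i)\Big).
\end{align*}
Since $\forall$ distributes over $\wedge$, the $L$ copies of $\theta$ can share their $s+n$ universal variables in the prenex form.

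($\phi_n$ is false.) By induction, $\psi_i$ implies $P_{z,t}$: choosing $x=t_j$ in $\psi_{i+1}$ shows that $w_{j-1}$ and $w_j$ are $P_{z,t}$-equivalent. So $\phi_n$ would give, for every $z$, a pair of $\Delta_z$ lying in every $P_{z,t}$, contrary to (P2).

($\phi_n$ is won against every $S$ with $0<|S|<s^n$.) Let $S'$ be the projection of $S$ to the universal variables of $\theta$. Let $T''$ be $\forall\xi\,\theta^{S'}$, and let $W''$ say that $\theta^{S'}$ holds for all $\xi$ with at most $s$ distinct entries. Then $T''\preceq_sW''$. We check (B2) for $(\Delta,T'',W'')$.

Let $(p,p')\in\Delta_z$. Giving all existential variables the same value shows that $(p,p)$ and $(p',p')$ lie in $T''_z$. To see that $(p,p')\in W''_z$, fix $\xi$ with at most $s$ distinct entries. No existential variable of $\theta$ precedes $t$, so each prefix of length $s$ can be treated separately. Let $t$ be the tuple that $\xi$ assigns along it. If $t$ has a repeated entry, give all existential variables the value $p'$ and use (P1).

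Otherwise every entry of $\xi$ is one of $t_1,\ldots,t_s$. There are fewer than $s^n$ branches, so some word $t_{j_1}\cdots t_{j_n}$ does not occur as a continuation of this prefix. Set $v=p$, so that the arguments of $\psi_n$ are $(p,p')$. Suppose the arguments in round $i$ are still $(p,p')$. Set $w_j=p$ for $j<j_i$ and $w_j=p'$ for $j\geq j_i$. When $x$ takes the value $t_j$, answer $(u,u')=(w_{j-1},w_j)$. The two atoms with index $j$ hold by reflexivity. Those with index $j'\neq j$ hold by (P1), since $t[j'/t_j]$ has a repeated entry. If $j=j_i$, the new arguments are again $(p,p')$. If not, then $u=u'$, and we give this value to all later existential variables. The second case occurs on every branch, so $\psi_0$ is satisfied as well. Thus $(p,p')\in W''_z$, and symmetrically $(p',p)\in W''_z$.

There is no $s$-barrier, so (B3) must fail. For each $z$ there is therefore a walk $p_0,\ldots,p_L$ in $T''_z$ with $(p_0,p_L)\in\Delta_z$; to get length exactly $L$, take a shortest walk and pad it with the loop at $p_0$. By (E2), each $\theta(z,p_{i-1},p_i)$ is won against $S'$. Hence $\phi_n$ is won against $S$.

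Finally, replace the atoms $\Delta$ and $P$ by fixed pH-definitions, padded to have the same quantifier pattern. Put their quantifiers at the end of the prefix, sharing the universal variables among all atoms. This adds $O(1)$ universal variables, and an adversary that refutes the new sentence projects to one that refutes the old. \qed
\end{proof}

Theorems~\ref{thm:gamma-up} and \ref{thm:delta-low} give $\delta^n\leq(2n)^{O(1)}\gamma^n$, so $\delta\leq\gamma$. Together with Theorems~\ref{thm:gamma-low} and \ref{thm:delta-up}, they prove Theorem~\ref{thm:all}.

In the idempotent case the two exponents have parallel descriptions. Say that coordinate $i$ of an operation $f$ \emph{reflects} $U\subseteq A$ if $f(a_1,\ldots,a_k)\in U$ implies $a_i\in U$. For $s=2$, the condition in (a) below is the $\alpha\beta$-projectivity of \cite{ZhukGap}, and that in (b) is an algebraic form of the criterion in \cite[Theorem~7]{ZhukPi2}.

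\begin{proposition}\label{prop:idem}
Let $\alg$ be idempotent, and let $U_1,\ldots,U_s$ range over families of pairwise disjoint nonempty subsets of $A$.
\begin{enumerate}[(a)]
\item $\gamma$ is the largest $s$ such that, for some family, every operation of $\alg$ has a coordinate that reflects all the $U_j$.
\item $\delta$ is the largest $s$ such that, for some family, some subalgebra $D$ and some congruence $\sigma\neq D^2$ of $D$, every coordinate on which an operation of $\alg$ depends in $D/\sigma$ reflects all the $U_j$.
\end{enumerate}
In particular, if $\alg$ has finitely many operations, both numbers are computable from their tables.
\end{proposition}
\begin{proof}
Both conditions hold for $s=1$ with $U_1=A$.

(a) Given such a family, the complement of each box $U_{j_1}\times\cdots\times U_{j_n}$ is a subuniverse. A generating set meets all $s^n$ of these disjoint boxes, so $s\leq\gamma$.

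Conversely, let $s=\gamma\geq2$. By Lemma~\ref{lem:G}(b) there is a critical pair $(\iota,\lambda)$. Choose one whose domain $X$ is maximal, and put $U_j=\lambda^{-1}(j)$. Extend $\lambda$ to a colouring $\chi$ by $n$ new positions of colours $j_1,\ldots,j_n$. In $G_\chi$, fix $z=\iota$ and fix each position $a\in X$ to the value $a$. By (\ref{eq:crit}) and maximality, this leaves the complement of $U_{j_1}\times\cdots\times U_{j_n}$, which is therefore invariant. Suppose an $n$-ary operation $f$ had no coordinate reflecting all the $U_j$. For each $i$ choose $a^i\in A^n$ and $j_i$ with $f(a^i)\in U_{j_i}$ and $a^i_i\notin U_{j_i}$. The matrix with rows $a^i$ has all its columns outside $U_{j_1}\times\cdots\times U_{j_n}$, yet $f$ maps them into this box, a contradiction.

(b) Given the data with $s\geq2$, the relations
\[ E^j=\{(x,y,y')\in A\times D^2: x\in U_j\Rightarrow(y,y')\in\sigma\} \]
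are invariant. The composition $E^1_{x_1}\circ\cdots\circ E^s_{x_s}$ is $\sigma$ if $x_j\in U_j$ for all $j$, and is $D^2$ otherwise. So $\sigma\preceq_{s-1}D^2$. Taking for $\Delta$ one pair from $D^2\setminus\sigma$ gives an $(s-1)$-barrier, whence $s\leq\delta$.

Conversely, let $s=\delta\geq2$ and take $P$ from the proof of Theorem~\ref{thm:delta-low}. By (P2), fix $z$, $t^*$ and $(p,p')\in\Delta_z\setminus P_{z,t^*}$. Let $D\leq\alg^l$ be generated by $p$ and $p'$. Each $P_{z,t}$ restricts to a congruence of $D$. Let $\sigma$ be a maximal proper congruence above the one given by $t^*$. Its join with the one given by $t$ is $\sigma$ or $D^2$; let $V$ be the set of $t$ for which it is $\sigma$. Then $t^*\in V$, and by (P1) no member of $V$ has a repeated entry. Joins are iterated compositions, so
\[ H=\{(t,y,y')\in A^s\times D^2:t\in V\Rightarrow(y,y')\in\sigma\} \]
is invariant.

Let $\leq$ be the least preorder on $A$ with $a_i\leq f(a_1,\ldots,a_k)$ whenever $f$ depends on coordinate $i$ in $D/\sigma$. Put $U_j=\{a:a\leq t^*_j\}$. All such coordinates reflect these sets. For such $f$ and $i$, suppose $t\in V$ and $t_j=f(a_1,\ldots,a_k)$. Choose $y,y'\in D^k$ that differ only at $i$ and have $(f(y),f(y'))\notin\sigma$. If $t[j/a_i]\notin V$, then the triples $(t[j/a_h],y_h,y'_h)$, $h\in[k]$, all lie in $H$, while their image under $f$ does not. So $t[j/a_i]\in V$. It follows that $U_1\times\cdots\times U_s\subseteq V$, and hence that the $U_j$ are disjoint.

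It remains to move $D$ into $\alg$. Take a minimal subalgebra $D'\subseteq D$ that is not contained in a $\sigma$-class, and a coordinate projection $\pi$ that is not constant on $D'$. The fibres of $\pi$ in $D'$ are proper subalgebras, so each lies in a $\sigma$-class. Thus $D'/\sigma$ is a nontrivial quotient of $\pi(D')\leq\alg$. Any coordinate on which an operation depends in $D'/\sigma$ is one on which it depends in $D/\sigma$. \qed
\end{proof}

\begin{proposition}
For all $1\leq d\leq g$ there is an idempotent algebra with $g+1$ elements and one binary operation that has $\delta=d$ and $\gamma=g$.
\end{proposition}
\begin{proof}
On $\{0,\ldots,g\}$, let $x\cdot y=y$ if $x=y$, or if $x=1$ and $y>d$. Let $x\cdot y=0$ otherwise. We apply Proposition~\ref{prop:idem}. The second coordinate reflects $\{1\},\ldots,\{g\}$ and neither coordinate reflects $\{0\}$, so $\gamma=g$. Both coordinates reflect $\{1\},\ldots,\{d\}$, so $\delta\geq d$.

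If $a\neq b$ then $a\cdot b=0$ or $b\cdot a=0$. So for any nontrivial $D/\sigma$, the set $D$ contains $0$ and some $b$ inequivalent to $0$. As $b\cdot b=b$ and $0\cdot b=0$, the operation depends on its first coordinate in $D/\sigma$. Since $1\cdot e=e$ for all $e\notin[d]$, every nonempty set reflected by that coordinate meets $[d]$. Hence $\delta\leq d$. \qed
\end{proof}

\section{A Helly property for definable relations}\label{sec:helly}

This section proves Lemma~\ref{lem:helly}. Ternary operations $d_1,\ldots,d_m$ form a \emph{directed chain} if they satisfy
\[ d_1(x,x,y)=x,\qquad d_i(x,y,y)=d_{i+1}(x,x,y)\quad(i<m),\qquad d_m(x,y,y)=y. \]
Such operations are idempotent. We use the main theorem of Barto and Bul\'in, that J\'onsson absorption implies absorption in finitely related algebras, with its arity bound rounded up. What matters for us is that the bound is polynomial in $\ell$.

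\begin{theorem}[Barto and Bul\'in \cite{BB}]\label{thm:BB}
Let $\mathcal D$ be a structure on a finite set $D$ with finitely many relations, all of arity at most $\ell$, where $\ell\geq2$. Let these include all singletons and a nonempty unary relation $B$. Suppose that $\mathcal D$ has a directed chain of polymorphisms with $d_i(B,D,B)\subseteq B$ for all $i$. Then $\mathcal D$ has a polymorphism of arity at most $(2\ell)^{3^{|D|}}$ whose value lies in $B$ whenever all but at most one of its arguments do.
\end{theorem}

We also need $\preceq_r$ to be compatible with pp-definitions.

\begin{lemma}\label{lem:pp}
Let $T_j\preceq_rW_j$ for each $j$. If a pp-formula defines $T$ from the $T_j$, and the same formula defines $W$ from the $W_j$, then $T\preceq_rW$.
\end{lemma}
\begin{proof}
Permuting variables, identifying them and adding dummy ones are harmless. For a conjunction, conjoin the witnesses on disjoint tuples $x$. For a projection, suppose $Q(x,v,y)$ witnesses $T\preceq_rW$, where $v$ is one variable. Then $\exists v\bigwedge_{a\in A}Q(x^a,v,y)$ witnesses $\exists v\,T\preceq_r\exists v\,W$. Indeed, if $\exists v\,T(v,y)$ fails, we can choose each $x^a$ so that $Q(x^a,a,y)$ fails. The other requirements are immediate. \qed
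\end{proof}

\begin{proof}[of Lemma~\ref{lem:helly}]
By adding a dummy variable we may assume that no $y^j$ is empty. For $z\in A^q$ let $\mathcal A_z$ be the structure on $A$ with the relations $(T_j)_z$ and $(W_j)_z$, $j\in[M]$. As in \cite{ZhukPGP}, we deal with the parameter $z$ by forming the product $\mathcal E=\prod_z\mathcal A_z$. Let $\mathcal C$ be a smallest retract of $\mathcal E$, with domain $C$ and relations $T^C_j\subseteq W^C_j$. Then $|C|\leq q^{q^q}$, and every endomorphism of $\mathcal C$ is an automorphism. A conjunction of atoms is satisfiable in every $\mathcal A_z$ exactly when it is satisfiable in $\mathcal C$.

\medskip\noindent\emph{Step 1: a chain of $4$-ary polymorphisms.}
Call a homomorphism $g$ from $\mathcal C^4$ \emph{good} if, for all $j$, it maps $T_j^C\times W_j^C\times W_j^C\times T_j^C$ coordinatewise into the relation $T_j$ of its target. Write $g^-(x,y)=g(x,x,y,y)$ and $g^+(x,y)=g(x,y,x,y)$, and let $\pi_1,\pi_2$ be the binary projections on $C$. Viewing maps $C^2\to A$ as tuples, put
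\begin{align*}
\Delta_z&=\{(e\circ\pi_1,e\circ\pi_2): e:\mathcal C\to\mathcal A_z\text{ is a homomorphism}\},\\
W_z&=\{(g^-,g^+): g:\mathcal C^4\to\mathcal A_z\text{ is a homomorphism}\},\\
T_z&=\{(g^-,g^+): g:\mathcal C^4\to\mathcal A_z\text{ is a good homomorphism}\}.
\end{align*}
The relations $\Delta,W,T$ are pp-definable from the $T_j$, the $W_j$ and equality, using one variable for each value of $e$ or $g$. In the definition of $T$, replacing $T_j$ by $W_j$ in the atoms that express goodness gives a definition of $W$. So $T\preceq_rW$ by Lemma~\ref{lem:pp}.

Condition (B1) holds because $\mathcal E$ projects to $\mathcal A_z$. For (B2), compose $e$ with the four projections of $\mathcal C^4$. The first and fourth are good and give the two loops, while the second and third give the two pairs in $W_z$. As there is no $r$-barrier, (B3) fails. So for each $z$ there is a walk in $T_z$ from $e_z\circ\pi_1$ to $e_z\circ\pi_2$, for some homomorphism $e_z$.

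Pad these walks with loops to a common length $L\geq1$. Combine the homomorphisms over all $z$ into homomorphisms to $\mathcal E$, and retract to $\mathcal C$. The $e_z$ then yield an automorphism of $\mathcal C$. Composing with its inverse, we obtain good polymorphisms $g_1,\ldots,g_L$ of $\mathcal C$ with
\begin{equation}\label{eq:g}
g_1^-=\pi_1,\qquad g_i^+=g_{i+1}^-\quad(i<L),\qquad g_L^+=\pi_2.
\end{equation}
These identities make every $g_i$ idempotent.

\medskip\noindent\emph{Step 2: a directed chain.}
We show that $\mathcal C$ has a directed chain of polymorphisms $d$, each satisfying
\begin{equation}\label{eq:abs}
d(T_j^C,W_j^C,T_j^C)\subseteq T_j^C\quad\text{for all }j.
\end{equation}
This is akin to the passage from J\'onsson terms to directed ones in \cite{KKMM}; finiteness allows a short argument.

Let $F$ be the finite set of idempotent binary polymorphisms of $\mathcal C$, regarded as an algebra under $g_1,\ldots,g_L$. Consider the pairs $(d(x,x,y),d(x,y,y))\in F^2$, where $d$ is an idempotent ternary polymorphism. Let $\leq_1$ be the transitive closure of the set of all these pairs, and $\leq_0$ that of the set of pairs for which $d$ satisfies (\ref{eq:abs}). Both sets are reflexive, as $d$ may ignore its middle argument. Moreover $g_i(d^1,d^2,d^3,d^4)$ satisfies (\ref{eq:abs}) whenever $d^1$ and $d^4$ do. Padding walks to equal length, we see that ${\leq_0}\subseteq{\leq_1}$ are preorders compatible with each $g_i$, and that
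\begin{equation}\label{eq:pre}
g_i({\leq_0},{\leq_1},{\leq_1},{\leq_0})\subseteq{\leq_0}.
\end{equation}
By idempotence, the elements above (or below) a given element in either preorder form a subalgebra. Also, (\ref{eq:g}) and (\ref{eq:pre}) give
\begin{equation}\label{eq:sym}
p\leq_1p'\leq_1p\quad\text{implies}\quad p\leq_0p',
\end{equation}
because then $g_i(p,p,p',p')\leq_0g_i(p,p',p,p')$ for every $i$.

We claim that the two preorders coincide. If not, choose $p\leq_1p'$ with $p\not\leq_0p'$ so that the subalgebra $F'$ generated by $p$ and $p'$ is minimal. Every $b\in F'$ has $p\leq_1b\leq_1p'$. By (\ref{eq:g}) there is an $i$ such that
\[ p\leq_0g_i(p,p,p',p')\qquad\text{and}\qquad p\not\leq_0b,\quad\text{where }b=g_i(p,p',p,p'). \]
Put $b'=g_i(p,p',p',p')$. By (\ref{eq:pre}), both $g_i(p,p,p',p')$ and $b$ are $\leq_0b'$, and so $p\leq_0b'$. By minimality, $p$ and $b$ generate $F'$, whence $p'\leq_0b'$. Since also $b'\leq_1p'$, (\ref{eq:sym}) gives $b'\leq_0p'$. Therefore $p\leq_0p'$, a contradiction.

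The middle projection shows that $\pi_1\leq_1\pi_2$. Hence $\pi_1\leq_0\pi_2$, and a walk witnessing this is the required chain $d_1,\ldots,d_m$.

\medskip\noindent\emph{Step 3: one absorbing set for all the pairs.}
Put $D=C\times\{0,1\}$ and $B=C\times\{0\}$. Let $R_j$ consist of the tuples $((c_1,\epsilon_1),\ldots,(c_k,\epsilon_k),(c,\epsilon))$ over $D$ such that $(c_1,\ldots,c_k)$ lies in $W_j^C$, and lies in $T_j^C$ if $\epsilon=0$. Let $\mathcal D$ have as its relations the $R_j$, the set $B$ and all singletons. Their arities are at most $N+1$.

Consider the following operations on $D$ in the variables $x,y,z$, given by their actions on the two factors:
\[ \big(x,\ x\vee(y\wedge z)\big),\quad\big(d_1,\ x\vee z\big),\ \ldots,\ \big(d_m,\ x\vee z\big),\quad\big(z,\ z\vee(x\wedge y)\big). \]
They form a directed chain: on the second factor, every inner identity has $x\vee y$ on both sides. Each maps $B\times D\times B$ into $B$. Each also preserves $R_j$. For the first operation, an output with $\epsilon=0$ requires the first input to have $\epsilon=0$, and the $C$-part of that input is returned. The last operation is symmetric. For the others, an output with $\epsilon=0$ requires the first and third inputs to have $\epsilon=0$, and (\ref{eq:abs}) applies. Theorem~\ref{thm:BB} now gives a polymorphism $h$ of $\mathcal D$ of arity $K\leq(2N+2)^{9^{|C|}}\leq\kappa$, whose value is in $B$ whenever all but at most one argument is.

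Let $J\subseteq[M]$ be minimal such that $\bigwedge_{j\in J}T_j(y^j)\wedge\bigwedge_{j\notin J}W_j(y^j)$ is unsatisfiable in $\mathcal C$. Such a set exists by hypothesis. Suppose $J$ has distinct elements $j_1,\ldots,j_K$, and introduce new variables $b_j$. By minimality, for each $i\in[K]$ the conjunction $\bigwedge_jR_j(y^j,b_j)$ has a solution in $\mathcal D$ with $b_j\in B$ for all $j\in J\setminus\{j_i\}$. Applying $h$ to these $K$ solutions gives one with $b_j\in B$ for all $j\in J$. Its projection to $C$ contradicts the choice of $J$. Hence $|J|<K\leq\kappa$. \qed
\end{proof}

\section{Discussion}

Theorem~\ref{thm:delta-up} yields the $\Pi_2$ algorithm promised in the introduction: choose universally an adversary of the stated size, then choose existentially a strategy against it. When $\delta\geq2$, Theorem~\ref{thm:delta-low} gives a finite sublanguage without polynomial refutations, and its QCSP is Pspace-hard by \cite[Theorem~3]{ZhukPi2}. So $\QCSP(\Inv(\alg))$ is in NP if $\gamma=1$, is co-NP-hard and in $\Pi_2^{\mathrm P}$ if $\delta=1<\gamma$, and is Pspace-complete if $\delta\geq2$.

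The statements about adversaries involve no encoding, and they apply to finite languages too. Let $\Gamma$ be any language containing equality, and let $\alg=\Pol(\Gamma)$. Every nonempty relation of $\Inv(\alg)$ is pp-definable from $\Gamma$ \cite{Geiger}, and substituting pp-definitions does not change which adversaries refute a sentence. Thus parts (i) and (iii) of Theorem~\ref{thm:all} hold for sentences over $\Gamma$. The reduction in part (ii) does use the infinite signature and its DNF encoding.

Our exponential lower bounds count generators and plays, and they are unconditional. They also show that $\gamma$ is the optimal base for nondeterministic algorithms that see relations only through membership queries: to accept the full relation, such an algorithm must query a tuple outside every $G_\chi$. We claim no exponential lower bound on the running time of algorithms that read the DNF. Part (ii) transfers any such bound from $\TAUT_\gamma$, but the Exponential Time Hypothesis has recently been reported to be false (see \cite{SH}).

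We leave open the exact order of the polynomial factors in Theorem~\ref{thm:all}.

\end{document}
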